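# Gaussian Cubature From Stein's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial Stein control variates give cubature rules that are exact on a space of functions determined by the score of an un-normalised density. We ask whether this space has a Gaussian rule, and find it. On the line, $n$ points can be made exact to order $2n-1$. This happens precisely when the points are in electrostatic equilibrium in the field of the score and the weights are proportional to their squared barycentric weights. No moments or normalising constants are needed. A nested construction gives positive rules with $n^d$ points in $\mathbb R^d$. For a regular posterior based on $N$ observations the error is $O(N^{-n})$, which no $n^d$-point product grid can improve. The established bound for adaptive Gauss–Hermite quadrature with the same number of points is $O(N^{-\lfloor (n+2)/3\rfloor})$. For a fixed target we prove rates of convergence as $n\to\infty$ that allow multimodality, and in one dimension we locate the tail threshold for consistency.

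## 1 Introduction

Consider the problem of computing
$$I(f)=\int f(x)p(x)\,dx,\qquad p\propto e^{-V},$$
where $V:\mathbb R^d\to\mathbb R$ is continuously differentiable. The gradient of $V$ can be evaluated, but the normalising constant is unknown. When $d=1$ and the moments of $p$ are known, the classical solution is Gaussian quadrature, which uses $n$ points and positive weights to integrate every polynomial of degree at most $2n-1$. In Bayesian statistics the moments are among the unknowns.

The usual substitute in low dimensions is adaptive Gauss–Hermite quadrature (Naylor and Smith, 1982; Liu and Pierce, 1994). It takes the Gaussian rule of the Laplace approximation to $p$ and moves the density ratio into the integrand. With $N$ observations and $n$ points per coordinate, the error is $O(N^{-\lfloor(n+2)/3\rfloor})$ (Jin and Andersson, 2020). Bilodeau et al. (2024, Theorem 1 and Corollary 3) established this rate in probability for normalising constants and posterior expectations. The divisor 3 arises because each power of $N^{-1/2}$ in the density ratio uses up three degrees of polynomial exactness.

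Stein operators offer another substitute. Applied to polynomials of degree at most $r$, they produce functions with known integrals, which together with the constants span a space $\mathcal F_r$ (Assaraf and Caffarel, 1999; Mira et al., 2013). South et al. (2022) combined this space with the control functionals of Oates et al. (2017) to obtain *semi-exact control functionals*, which are cubature rules exact on $\mathcal F_r$. They reported empirical evidence that these rules approximate a Gaussian cubature near the Bernstein–von Mises limit. Their points are given in advance, however, so on the line $n$ points guarantee exactness only on $\mathcal F_{n-1}$. Liu and Wang (2018) let the points move but kept the weights equal, matching at most $n$ Stein identities on the line. Neither construction has the doubling of order that distinguishes a Gaussian rule.

In this paper we ask whether $\mathcal F_r$ has a Gaussian rule when $p$ is not Gaussian. The classical existence theory does not apply, because $\mathcal F_r$ need not be a Chebyshev space. Nevertheless the answer is positive and explicit. On the line, the $n$-point rules exact on $\mathcal F_{2n-1}$ are those for which
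$$V'(t_i)=\sum_{l\ne i}\frac{2}{t_i-t_l},\qquad w_i\propto\prod_{l\neq i}(t_i-t_l)^{-2},\qquad i=1,\dots,n. \tag{1}$$
We extend these *Stein–Gauss rules* to $\mathbb R^d$, show that they raise the exponent $\lfloor(n+2)/3\rfloor$ to $n$, and analyse their convergence for a fixed target.

The first equation in (1) is classical. It describes the equilibrium of charges studied by Stieltjes (see Szegő, 1975, Section 6.7). It is satisfied by weighted Fekete points, whose connection with Hermite–Fejér interpolation is well known (Horváth, 2013). Its solutions are in general not the zeros of the orthogonal polynomials of $p$, which require an additional field defined through integrals against $p$ (Ismail, 2000). For the classical weight functions, the relation between Gaussian and barycentric weights is described by Wang et al. (2014). To our knowledge, (1) has not previously been identified as a quadrature rule for a general density.

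Section 2 constructs the rules and treats the Bernstein–von Mises limit and computation. Section 3 gives an example, Section 4 contains the error and convergence analysis for a fixed target, and Section 5 is a discussion. Proofs are in the appendices.

## 2 Methods

We first collect the facts about interpolation and Stein operators on which the construction rests.

### 2.1 Hermite Interpolation

For $T=(t_1<\dots<t_n)$ let $\omega(t)=\prod_i(t-t_i)$, and define
$$\kappa(T)=\Big(\sum_{i}\omega'(t_i)^{-2}\Big)^{-1},\qquad w_i(T)=\frac{\kappa(T)}{\omega'(t_i)^2},\qquad e_i(T)=\sum_{l\ne i}\frac{2}{t_i-t_l}.$$
The $w_i$ are positive and sum to one. Set
$$D_T(g)=\sum_{i=1}^n w_i\,\{g'(t_i)-e_i\,g(t_i)\},\qquad \mu_T=\sum_{i=1}^n w_i\delta_{t_i},\qquad \tau_T(t)=\sum_{i:\,t_i>t}w_ie_i .$$

**Lemma 1.**

1. *If $g\in C^{2n-1}$, then $D_T(g)=\kappa(T)\,g^{(2n-1)}(\xi)/(2n-1)!$ for some $\xi\in[t_1,t_n]$.*
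2. *Every functional $g\mapsto\sum_i\{a_ig'(t_i)-b_ig(t_i)\}$ that vanishes on the polynomials of degree at most $2n-2$ is a multiple of $D_T$.*
3. *If $n\ge2$, then $\tau_T$ is a probability density supported on $[t_1,t_n]$. For $g\in C^1$,*
$$\sum_iw_ie_ig(t_i)=\int g'\tau_T\,dt,\qquad D_T(g)=\int g'\,d\mu_T-\int g'\tau_T\,dt. \tag{2}$$

See Appendix A for the proof.

### 2.2 Stein Operators

For a scalar function $g$ let $\mathcal A_jg=\partial_jg-g\,\partial_jV$, and for a vector field $g=(g_1,\dots,g_d)$ let $\mathcal Ag=\sum_j\mathcal A_jg_j$. Since $(\mathcal Ag)p=\nabla\cdot(gp)$, we have $I(\mathcal Ag)=0$ under mild tail conditions. The space used by South et al. (2022) is
$$\mathcal F_r=\operatorname{span}\{1\}+\{\mathcal A\nabla\phi:\ \phi\text{ a polynomial of degree at most } r\}.$$
A *rule* is a functional $Q(f)=\sum_iw_if(x^{(i)})$ with finitely many distinct nodes. We call it *exact* on $\operatorname{span}\{1\}+\mathcal A\mathcal G$ if $Q(1)=1$ and $Q(\mathcal Ag)=0$ for every $g\in\mathcal G$.

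In several dimensions we use triangular vector fields, in the spirit of the transformation of Rosenblatt (1952). Write $x_{1:j}=(x_1,\dots,x_j)$. Let $\mathcal G_n$ consist of the fields whose $j$th component is a polynomial in $x_{1:j}$ of degree at most $2n-2$ in $x_j$, with no restriction on its degree in the earlier variables. Put
$$\mathcal T_n=\operatorname{span}\{1\}+\mathcal A\mathcal G_n .$$
If $d=1$ then $\mathcal T_n=\mathcal F_{2n-1}$. If $p$ is Gaussian then $\mathcal T_n$ contains all polynomials of total degree at most $2n-1$ (Appendix D, Steps 1 and 3).

### 2.3 The Proposed Method

In one dimension the rules of highest order can be described completely.

**Theorem 1.** *Let $d=1$.*

1. *A rule with at most $n$ nodes and real weights is exact on $\mathcal F_{2n-1}$ if and only if it equals $\mu_T$ for some $T=(t_1<\dots<t_n)$ with $V'(t_i)=e_i(T)$ for all $i$.*
2. *No rule with at most $n$ nodes is exact on $\mathcal F_{2n}$.*
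3. *If $V(x)/\log|x|\to\infty$ as $|x|\to\infty$, then such a $T$ exists for every $n$ and can be obtained by minimising*
$$E(T)=\sum_iV(t_i)-2\sum_{i<l}\log(t_l-t_i). \tag{3}$$
*It is unique if $V$ is also strictly convex.*

With $n$ points and polynomial order $n-1$, the design matrix of a semi-exact control functional is square. When this matrix is invertible, the estimator is the unique rule on those points that is exact on $\mathcal F_{n-1}$, whatever the kernel. The next result identifies the designs at which that estimator is a Gaussian rule.

**Corollary 1.** *At any solution of (1), evaluation at the nodes is a bijection from $\mathcal F_{n-1}$ to $\mathbb R^n$. The semi-exact control functional of order $n-1$ on these nodes therefore equals $\mu_T$ and is exact on $\mathcal F_{2n-1}$. No other $n$-point design has this last property.*

Both results are proved in Appendix B.

For $d>1$ one would like to apply (1) to the marginal of $x_1$, then to $x_2$ given $x_1$, and so on. The marginal scores are intractable, but they are conditional expectations of the joint score. We let the rule itself supply those expectations.

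A *tree* assigns a real number $t_a$ to each word $a\in\{1,\dots,n\}^j$, $1\le j\le d$, in such a way that $T_a=(t_{a1},\dots,t_{an})$ is strictly increasing for each word $a$ of length $|a|<d$, including the empty word. For $a=i_1\cdots i_j$ let $z_a=(t_{i_1},t_{i_1i_2},\dots,t_a)\in\mathbb R^j$. Define
$$Q_a(f)=f(z_a)\quad\text{if }|a|=d,\qquad Q_a=\sum_{i=1}^nw_i(T_a)\,Q_{ai}\quad\text{if }|a|<d .$$
Then $Q_\emptyset$ is a rule with $n^d$ nodes and positive weights. We call it a *Stein–Gauss rule*, written $I_{\rm SG}$, if
$$Q_{ai}(\partial_jV)=e_i(T_a)\qquad\text{for all } 1\le j\le d,\ |a|=j-1,\ 1\le i\le n. \tag{4}$$
For $d=1$ this is (1). Existence will be proved under the following assumption.

**A1.** $V=U+W$, where $U\in C^2$, $W\in C^1$, $\alpha\,\mathrm{Id}\preceq\nabla^2U\preceq\beta\,\mathrm{Id}$ and $\|\nabla W\|\le B$, for constants $0<\alpha\le\beta$ and $B\ge0$.

This covers logistic regression with a Gaussian prior, as well as finite Gaussian mixtures with a common covariance.

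**Theorem 2.** *A rule with positive weights that is exact on $\mathcal T_n$ has at least $n^d$ nodes. The rules of this kind with exactly $n^d$ nodes are precisely the Stein–Gauss rules. Under A1, a Stein–Gauss rule exists for every $n$.*

The proof is in Appendix C.

### 2.4 Accuracy in the Bernstein–von Mises Limit

Let $V=Nv$, where $v$ may depend on $N$ and on the data. Let $\mathcal B$ be the closed ball of radius $\delta$ about a point $\hat x$. For constants $\delta,\lambda>0$ and $M\ge1$, consider the following conditions.

**B1.** $\nabla v(\hat x)=0$ and $\int_{\mathcal B^c}p\le MN^{-n}$. On $\mathcal B$, the function $v$ is $C^{2n+1}$, $\nabla^2v\succeq\lambda\,\mathrm{Id}$, and the partial derivatives of orders $2,\dots,2n+1$ are bounded by $M$.

**B2.** $\int_{\mathcal B^c}|f|p\le MN^{-n}$. On $\mathcal B$, the function $f$ is $C^{2n}$ and its partial derivatives of orders $0,\dots,2n$ are bounded by $M$.

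These are conditions of the kind used to justify Laplace expansions (Kass et al., 1990). Assumption A1 is not needed here.

**Theorem 3.** *There are $c,C,N_0>0$, depending only on $(n,d,\delta,\lambda,M)$, such that the following hold under B1 when $N\ge N_0$.*

1. *There is a Stein–Gauss rule such that, for every $f$ satisfying B2,*
$$|I_{\rm SG}(f)-I(f)|\le CN^{-n}.$$
2. *Let $Q$ be any rule with real weights whose nodes lie in a union of $n$ hyperplanes. Then $|Q(f)-I(f)|\ge cN^{-n}$ for some $f$ satisfying B2.*

The proof is in Appendix D. If B1 and B2 hold with probability tending to one, the error is $O_P(N^{-n})$. For $n=2,3,4$ the exponents are $2,3,4$, whereas the bound quoted in the introduction has exponent $1$ in all three cases.

The rule $Q$ in part 2 may depend on $p$ in any way. The lower bound covers every $n$-point rule on the line, and every weighting of an affine image of an $n^d$-point product grid. In particular, knowing the exact posterior moments would not improve the order in one dimension.

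### 2.5 Computation for the Proposed Method

For a log-concave density on the line, minimising (3) is a convex problem. In the setting of Section 2.4, the following iteration works in any dimension.

Standardise by $x=\hat x+N^{-1/2}Sy$, where $S$ is lower triangular and $SS^\top=\nabla^2v(\hat x)^{-1}$. Put $\tilde V(y)=V(x)-V(\hat x)$. For $b\in\mathbb R^n$, let $\Theta(b)$ be the unique increasing solution $T$ of
$$t_i+b_i=e_i(T),\qquad i=1,\dots,n.$$
Finding $\Theta(b)$ is a strongly convex problem that does not involve $p$. The vector $\zeta=\Theta(0)$ consists of the zeros of the Hermite polynomial $\mathrm{He}_n$. Start from the tree with $T_a=\zeta$ for all $a$, whose nodes form an adaptive Gauss–Hermite grid. Then repeat the simultaneous update
$$b_{ai}\leftarrow Q_{ai}(\partial_j\tilde V-y_j)\quad(|a|=j-1),\qquad T_a\leftarrow\Theta(b_{a1},\dots,b_{an}). \tag{5}$$

**Proposition 1.** *Under B1, and for $N\ge N_0$, iteration (5) converges geometrically, with ratio at most $CN^{-1/2}$, to the rule in Theorem 3(1). The error bound $CN^{-n}$ already holds after $2n-2$ iterations.*

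This is also proved in Appendix D. Given the mode and Hessian, order $N^{-n}$ thus costs $(2n-2)n^d$ evaluations of $\nabla V$, shared by all integrands, and $n^d$ evaluations of each integrand. To guarantee the same order, the bound for product adaptive Gauss–Hermite quadrature requires $(3n-2)^d$ evaluations of both $V$ and $f$.

## 3 A Closed-Form Illustration

Suppose $N$ Poisson observations with mean $e^x$ have sample mean one, and that the prior on $x$ is flat. Then $V(x)=N(e^x-x)$. For $n=2$, the solution of (1) has weights $1/2$ and nodes $\log(1\pm\theta)$, where $\theta\in(0,1)$ solves $N\theta\operatorname{artanh}\theta=1$. Thus $\theta^2=N^{-1}-\frac13N^{-2}+O(N^{-3})$.

Take $f(x)=x+x^2$. Since $e^x$ has a gamma posterior, the digamma and trigamma expansions give $I(f)$, and we find
$$I(f)=\frac1{2N}+\frac{2}{3N^2}+O(N^{-3}),\qquad I_{\rm SG}(f)=\frac1{2N}+\frac{1}{2N^2}+O(N^{-3}).$$
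The self-normalised two-point adaptive Gauss–Hermite rule has nodes $\pm N^{-1/2}$ and weights proportional to $e^{-V}$. It returns $\frac5{6N}+O(N^{-2})$, so its error is of exact order $N^{-1}$. The Stein–Gauss error is of exact order $N^{-2}$.

## 4 Theoretical Properties for a Fixed Target

We now leave the large-data limit and study the dependence of the error on $n$.

### 4.1 Finite Sample Error

Let $d=1$ and let $g\in C^{2n-1}$ solve the Stein equation $g'-V'g=f-I(f)$. Lemma 1 gives an analogue of the classical Gaussian remainder formula:
$$I_{\rm SG}(f)-I(f)=\kappa(T)\,\frac{g^{(2n-1)}(\xi)}{(2n-1)!}. \tag{6}$$
Both factors can be bounded explicitly when $p$ is strongly log-concave.

**Proposition 2.** *Let $d=1$, $V\in C^{2n+1}$ and $V''\ge\alpha>0$. Then $\kappa(T)\le n!\,\alpha^{1-n}$. Suppose in addition that $f\in C^{2n}$ and that, for some $\rho>0$,*
$$\|f^{(m)}\|_\infty\le m!\,\rho^{-m}\quad(1\le m\le2n),\qquad \|V^{(l+1)}\|_\infty\le\alpha\,l!\,\rho^{1-l}\quad(2\le l\le 2n).$$
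*Then*
$$|I_{\rm SG}(f)-I(f)|\le\frac{n!}{2}\Big(\frac{4}{\alpha\rho^2}\Big)^n .$$

The proof is in Appendix E. When $V=Nv$ for a fixed $v$, the constant $\alpha$ is proportional to $N$ and $\rho$ does not depend on $N$. If the derivative bounds hold for all orders, the choice $n=\lfloor\alpha\rho^2/4\rfloor$ makes the error exponentially small in $N$.

### 4.2 Consistency of the Estimator

For a multimodal target, (1) and (4) can have several solutions. The results below hold for every choice of solution, including saddle points of (3).

**Theorem 4.** *Let $d=1$, and let $Q_n$ be any $n$-point Stein–Gauss rule, for each $n$.*

1. *Suppose $xV'(x)\ge\psi(|x|)-b_0$, where $b_0\geq0$, the function $\psi\ge0$ is non-decreasing, and $\int_1^\infty\psi(r)r^{-2}dr=\infty$. Then $Q_n(f)\to I(f)$ for every continuous $f$ of polynomial growth.*
2. *Suppose $|V'(x)|\le h(|x|)$, where $h:[0,\infty)\to[0,\infty)$ is non-increasing and $\int_1^\infty h(r)r^{-1}dr<\infty$. Then the distance between nodes is bounded below uniformly in $n$, and no subsequence of $(Q_n)$ converges weakly to $p$.*

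The proof is in Appendix F. For $V(x)=(1+x^2)^{\gamma/2}$ the rules exist for all $\gamma>0$, and they are consistent if and only if $\gamma\ge1$. This is also the threshold for such a density to be determined by its moments (see Lubinsky, 2007, Section 1).

**Theorem 5.** *Let $d\geq1$, assume A1, and let $s\ge1$ be an integer. Suppose $f\in C^s$ and $V\in C^{s+1}$, with all derivatives up to these orders of polynomial growth. There is a constant $C$ such that every Stein–Gauss rule with $n\ge(s+3)/2$ satisfies*
$$|I_{\rm SG}(f)-I(f)|\le Cn^{-s/2}.$$

The proof is in Appendix G. The exponent $s/2$ matches the worst-case order of Gauss–Hermite quadrature in Gaussian Sobolev spaces (Kazashi et al., 2023). Here it is obtained for non-Gaussian targets using only the score.

## 5 Discussion

On the line, the space underlying semi-exact control functionals has a Gaussian rule with positive weights, doubled order and a remainder formula. Unlike the classical rule, it is determined by values of the score at its own nodes. Nesting carries the construction to $\mathbb R^d$ and roughly triples the exponent available from adaptive Gauss–Hermite quadrature with the same number of nodes.

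The method has limitations. With $n^d$ nodes it is suited to low dimensions, and for $d>1$ the lower bound in Theorem 3 does not cover sparse or scattered designs. The rate in Theorem 5 is that of a Gaussian rule, and other rules do better for integrands of finite smoothness when $p$ is Gaussian (Kazashi et al., 2023). For $d>1$ the rule depends on the ordering of the coordinates, and outside the regime of Section 2.4 we have proved existence but neither uniqueness nor convergence of an algorithm. Sparse versions of (4) and a numerical assessment are natural next steps.

# Supplementary Material

## A Proof of Lemma 1

*Part 1.* Let $\ell_i$ be the Lagrange polynomials of $T$. Since $2\ell_i'(t_i)=e_i$, the polynomial of degree at most $2n-1$ that matches $g$ and $g'$ at the nodes is
$$H(t)=\sum_i\big[g(t_i)+\{g'(t_i)-e_ig(t_i)\}(t-t_i)\big]\ell_i(t)^2 .$$
Its coefficient of $t^{2n-1}$ is $D_T(g)/\kappa(T)$. The function $g-H$ has $2n$ zeros counted with multiplicity, so Rolle's theorem gives the claim.

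*Part 2.* The map $g\mapsto(g(t_i),g'(t_i))_{i\le n}$ is injective on the polynomials of degree at most $2n-2$. Its image has codimension one in $\mathbb R^{2n}$, so the annihilator of the image is spanned by $D_T$.

*Part 3.* From $D_T(1)=0$ we get $\sum_iw_ie_i=0$. Hence $\tau_T$ vanishes outside $[t_1,t_n]$ and
$$\int g'\tau_T=\sum_iw_ie_i\{g(t_i)-g(t_1)\}=\sum_iw_ie_ig(t_i).$$
This is (2). Taking $g(t)=t$ shows that $\int\tau_T=1$.

For positivity we adapt the zero count in the Chebyshev–Markov–Stieltjes inequalities (Szegő, 1975, Section 3.41). Fix $i<n$. Let $H$ have degree at most $2n-1$, with $H(t_l)=\mathbf 1\{l>i\}$ and $H'(t_l)=0$ for all $l$. On $(t_i,t_{i+1})$ we have $\tau_T=-D_T(H)$.

The non-zero polynomial $H'$ vanishes at the $n$ nodes and, by Rolle's theorem, once in each of the other $n-2$ gaps. It therefore has degree exactly $2n-2$, and these are all its zeros, each simple. It is positive on $(t_i,t_{i+1})$ and has $2(n-i)-1$ zeros to the right of that interval. Its leading coefficient is thus negative, and $D_T(H)<0$ by part 1. ∎

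## B Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Add nodes of weight zero if necessary, so that $Q=\sum_{i=1}^na_i\delta_{t_i}$. Exactness on $\mathcal F_{2n-1}$ means that $\sum_ia_i=1$ and that
$$Q(\mathcal Ag)=\sum_ia_i\{g'(t_i)-V'(t_i)g(t_i)\}$$
vanishes whenever $\deg g\le2n-2$. By Lemma 1, this holds if and only if the displayed functional equals $D_T$. Since $w_i>0$, that is equivalent to $a_i=w_i$ and $V'(t_i)=e_i$ for all $i$. This proves part 1. For such a rule $Q(\mathcal At^{2n-1})=\kappa(T)>0$, which proves part 2.

For part 3, the inequality $t_l-t_i\le(1+|t_i|)(1+|t_l|)$ gives
$$E(T)\ge\sum_i\{V(t_i)-2(n-1)\log(1+|t_i|)\}.$$
Thus $E\to\infty$ as $\|T\|\to\infty$. It also diverges when two nodes collide, so it has a minimiser in the open convex set $\{t_1<\dots<t_n\}$. Its partial derivatives are $V'(t_i)-e_i(T)$. If $V$ is strictly convex then so is $E$, and the critical point is unique. ∎

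*Corollary 1.* Suppose $b+\mathcal Ag$ vanishes at the nodes, where $b\in\mathbb R$ and $\deg g\le n-2$. Applying $\mu_T$ gives $b=0$. Let $G$ be an antiderivative of $g$. Then $\deg(gG)\le2n-3$, so
$$0=\mu_T(\mathcal A(gG))=\mu_T(G\,\mathcal Ag+g^2)=\mu_T(g^2).$$
Hence $g$ has $n$ zeros and $g=0$. The pairs $(b,g)$ form a space of dimension $n$, so evaluation is bijective. The remaining claims follow from Theorem 1. ∎

## C Proof of Theorem 2

### C.1 Characterisation

Suppose (4) holds. If $g$ depends only on $x_{1:j}$ and is differentiable in $x_j$, then for $|a|=j-1$,
$$Q_a(\mathcal A_jg)=\sum_iw_i(T_a)\{\partial_jg(z_{ai})-g(z_{ai})\,Q_{ai}(\partial_jV)\}=D_{T_a}\big(g(z_a,\cdot)\big). \tag{7}$$
The rule $Q_\emptyset$ is a convex combination of these $Q_a$, so it is exact on $\mathcal T_n$ by Lemma 1.

Conversely, let $Q$ have positive weights and be exact on $\mathcal T_n$. Let $z$ be a value of $x_{1:j-1}$ that occurs among its nodes, and let $t_1<\dots<t_k$ be the values of $x_j$ that occur with it. Let $a_i>0$ be the total weight of the nodes with $x_{1:j}=(z,t_i)$, and let $\sigma_i$ be the weighted average of $\partial_jV$ over them.

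Choose a polynomial $\chi(x_{1:j-1})$ equal to one at $z$ and to zero at all other values that occur. For $g=g(x_j)$ of degree at most $2n-2$,
$$0=Q(\mathcal A_j(\chi g))=\sum_{i=1}^ka_i\{g'(t_i)-\sigma_ig(t_i)\}.$$
If $k<n$, adding nodes with zero coefficients contradicts Lemma 1(2), because all the $w_i$ are positive. So $k\ge n$ for every $j$ and $z$, and $Q$ has at least $n^d$ nodes.

In the case of equality, $k=n$ always. Lemma 1(2) then gives $a_i/\sum_la_l=w_i$ and $\sigma_i=e_i$. Together with $Q(1)=1$, this says that $Q$ is a Stein–Gauss rule.

### C.2 Consequences of A1

For $0\le j\le d$ and $z\in\mathbb R^j$, let $\pi_j(z)\in\mathbb R^d$ minimise $U$ on $\{x:x_{1:j}=z\}$. By the implicit function theorem, $\pi_j$ is $C^1$ and $K$-Lipschitz with $K=1+\beta/\alpha$. Partial minimisation preserves strong convexity, so $U\circ\pi_j$ is $\alpha$-strongly convex. Its $j$th partial derivative is $u_j=(\partial_jU)\circ\pi_j$.

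For $z\in\mathbb R^{j-1}$, let $m_j(z)$ be the $j$th coordinate of $\pi_{j-1}(z)$. Then $\pi_j(z,m_j(z))=\pi_{j-1}(z)$ and $u_j(z,m_j(z))=0$. Consequently,
$$\{t-m_j(z)\}\,u_j(z,t)\ge\alpha\{t-m_j(z)\}^2, \tag{8}$$
$$|\partial_jV(x)-u_j(x_{1:j})|\le B+\beta\|x-\pi_j(x_{1:j})\|, \tag{9}$$
$$\|x-\pi_j(x_{1:j})\|\le K\sum_{l>j}|x_l-m_l(x_{1:l-1})|. \tag{10}$$
The last bound follows by summing $\pi_l(x_{1:l})-\pi_{l-1}(x_{1:l-1})$ over $l>j$.

### C.3 Existence

For $j=d,d-1,\dots,1$ in turn, put $B_j=B+\beta K\sum_{l>j}R_l$ and let $R_j$ be the largest root of
$$\alpha R^2-\sqrt n\,B_jR=n(n-1).$$
Let $\mathcal K$ be the compact box of arrays $b=(b_a)_{1\le|a|\le d}$ with $|b_a|\le B_{|a|}$.

Given $b\in\mathcal K$, build a tree from the root downwards by solving
$$u_j(z_a,t_{ai})+b_{ai}=e_i(T_a),\qquad i=1,\dots,n,\quad |a|=j-1. \tag{11}$$
These are the critical point equations of a strongly convex energy of the form (3), with an added linear term. They have a unique increasing solution, which depends continuously on $(z_a,b)$ by the implicit function theorem.

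Write $m=m_j(z_a)$. Multiply (11) by $t_{ai}-m$ and sum over $i$. Using $\sum_ie_i(T_a)(t_{ai}-m)=n(n-1)$, together with (8) and Cauchy–Schwarz, we get $|t_{ai}-m|\le R_j$.

Now define $b'_a=Q_a(\partial_jV)-u_j(z_a)$ for $|a|=j$. By (9) and (10), $|b'_a|\le B_j$. Thus $b\mapsto b'$ is a continuous map of $\mathcal K$ into itself. Brouwer's theorem gives a fixed point, at which (11) is exactly (4). ∎

## D Proofs of Theorem 3 and Proposition 1

Put $\epsilon=N^{-1/2}$. Constants depend only on $(n,d,\delta,\lambda,M)$, and $N$ is taken sufficiently large.

**Step 1: standardisation.** Let $\tilde{\mathcal A}$ be the Stein operator of $\tilde V$. The correspondence $g(x)=\epsilon S\tilde g(y)$ satisfies $\mathcal Ag(x)=\tilde{\mathcal A}\tilde g(y)$. Since $S$ is lower triangular, it is a bijection of $\mathcal G_n$. By the characterisation in Theorem 2, the change of variables preserves Stein–Gauss rules.

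Let $\tilde f$, $\tilde p$ and $\tilde{\mathcal B}$ denote the integrand, density and ball in the variable $y$. The singular values of $S$ are bounded above and below, so $c\|y\|^2\le\tilde V(y)\le C\|y\|^2$ on $\tilde{\mathcal B}$. Since $\tilde{\mathcal B}$ has probability at least $1/2$, the integral $\int e^{-\tilde V}$ is bounded above and below. Therefore
$$c\,e^{-C\|y\|^2}\le\tilde p(y)\le C\,e^{-c\|y\|^2}\qquad(y\in\tilde{\mathcal B}). \tag{12}$$

**Step 2: the iteration.** Let $\mathcal N$ be the set of trees with $|t_{ai}-\zeta_i|\le r_0$ for all $a$ and $i$. Here $r_0$ is a third of the smallest gap of $\zeta$, or $1$ if $n=1$. On this compact convex set, the nodes and weights are smooth functions of the tree.

By B1, the map $y\mapsto\nabla\tilde V(y)-y$ and its derivative are $O(\epsilon)$ on bounded sets. Hence the array $b$ in (5) has size and Lipschitz constant $O(\epsilon)$ on $\mathcal N$. The map $\Theta$ is $1$-Lipschitz, by strong convexity. So (5) maps $\mathcal N$ into itself and is a contraction with ratio $C\epsilon$.

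Since $Q_{ai}(y_j)=t_{ai}$, the fixed point satisfies (4). It lies within $O(\epsilon)$ of the starting tree, and so within $O(\epsilon^{2n-1})$ of the iterate obtained after $2n-2$ steps.

The weights of any tree sum to one, and $\tilde f-\tilde f(0)$ and its gradient are $O(\epsilon)$ on bounded sets. Thus $Q_\emptyset(\tilde f)$ is an $O(\epsilon)$-Lipschitz function on $\mathcal N$. Its values at that iterate and at the fixed point differ by $O(\epsilon^{2n})$. It remains to bound the error at the fixed point.

**Step 3: an approximate solution of the Stein equation.** Let $\mathcal A^0g=\nabla\cdot g-y\cdot g$. Every polynomial $F$ of degree at most $m$ can be written as $F=c_F+\mathcal A^0g$, where $c_F$ is a constant and $g$ is a triangular polynomial field of total degree at most $m-1$. Both can be chosen to depend linearly on $F$.

To see this, let $F$ be a non-constant monomial and let $y_j$ be the last variable that occurs in it. Take $g_j=-F/y_j$ and set the other components to zero. Then $F-\mathcal A^0g$ has lower degree, and induction applies.

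On $\tilde{\mathcal B}$, Taylor's theorem gives
$$\tilde f=\sum_{m=0}^{2n-1}\epsilon^mf_m+O(\epsilon^{2n}\|y\|^{2n}),\qquad \nabla\tilde V=y+\sum_{l=1}^{2n-2}\epsilon^lP_{l+1}+O(\epsilon^{2n-1}\|y\|^{2n}).$$
Here $f_m$ and the components of $P_m$ are homogeneous polynomials of degree $m$ with bounded coefficients. For $m=1,\dots,2n-1$, define constants $c_m$ and triangular fields $g^{(m)}$ recursively by
$$c_m+\mathcal A^0g^{(m)}=f_m+\sum_{l=1}^{m-1}P_{l+1}\cdot g^{(m-l)} .$$
By induction the right side has degree at most $m$, so $\deg g^{(m)}\le m-1$, and all coefficients are bounded. Each power of $\epsilon$ thus costs only one degree.

Put $G=\sum_m\epsilon^mg^{(m)}$ and $c_*=f_0+\sum_m\epsilon^mc_m$. Then $G\in\mathcal G_n$. All terms of order below $\epsilon^{2n}$ cancel in $\tilde f-c_*-\tilde{\mathcal A}G$, so for some $q=q(n)$,
$$|\tilde f-c_*-\tilde{\mathcal A}G|\le C\epsilon^{2n}(1+\|y\|)^q\qquad\text{on }\tilde{\mathcal B}. \tag{13}$$

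**Step 4: the upper bound.** The rule of Step 2 has bounded nodes and positive weights, and it annihilates $\tilde{\mathcal A}G$. So (13) gives $I_{\rm SG}(f)=c_*+O(\epsilon^{2n})$.

By the divergence theorem and (12), $\int_{\tilde{\mathcal B}}(\tilde{\mathcal A}G)\tilde p$ is a boundary integral of size $O(e^{-cN})$. Integrate (13) against $\tilde p$ over $\tilde{\mathcal B}$, using (12), and apply the tail bounds in B1 and B2. This gives $I(f)=c_*+O(\epsilon^{2n})$, which proves Theorem 3(1) and Proposition 1.

**Step 5: the lower bound.** Write the hyperplanes as $\{x:\theta_i\cdot x=s_i\}$ with $\|\theta_i\|=1$, and let
$$f(x)=c_0\prod_{i=1}^n\sin^2(\theta_i\cdot x-s_i).$$
Choose $c_0=c_0(n)>0$ so that all partial derivatives of orders $0,\dots,2n$ are bounded by one. Then $f$ satisfies B2 and $Q(f)=0$.

On the ball $\|x-\hat x\|\le\epsilon$ we have $p\ge c\epsilon^{-d}$ by (12). The part of this ball where $|\sin(\theta_i\cdot x-s_i)|\le\eta\epsilon$ lies in at most two slabs of width $\pi\eta\epsilon$. For a small enough $\eta=\eta(n,d)$, these parts together cover at most half of the ball. Hence $I(f)\ge c(\eta\epsilon)^{2n}$. ∎

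## E Proof of Proposition 2

**The constant $\kappa(T)$.** We use a discrete version of the maximum principle behind the contraction theorem of Caffarelli (2000). The case $n=1$ is trivial, so let $n\geq2$. For any $T$,
$$\frac{e_{i+1}-e_i}{t_{i+1}-t_i}=\frac4{(t_{i+1}-t_i)^2}-\sum_{l\ne i,i+1}\frac{2}{(t_{i+1}-t_l)(t_i-t_l)}, \tag{14}$$
and every term in the sum is positive. The left side is at least $\alpha$ at the Stein–Gauss nodes, and it equals $1$ at the Hermite zeros $\zeta$.

Let $R=\max_i(t_{i+1}-t_i)/(\zeta_{i+1}-\zeta_i)$. Then $|t_l-t_{l'}|\le R|\zeta_l-\zeta_{l'}|$ for all $l,l'$. At an index attaining the maximum, the right side of (14) for $T$ is at most $R^{-2}$ times its value for $\zeta$. Hence $R\le\alpha^{-1/2}$.

The Gauss–Hermite weights are $n!/\mathrm{He}_n'(\zeta_i)^2$, so $\kappa(\zeta)=n!$. Therefore $\kappa(T)\le R^{2n-2}\kappa(\zeta)\le n!\,\alpha^{1-n}$.

**Derivatives of the Stein solution.** Let $x_0$ be the mode, and put
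$$g(x)=\frac1{p(x)}\int_{-\infty}^x\{f-I(f)\}p=-\frac1{p(x)}\int_x^\infty\{f-I(f)\}p.$$
For $x\ge x_0$ and $r\geq 0$ we have $p(x+r)/p(x)\le e^{-\alpha r^2/2}$, and the symmetric bound holds for $x\le x_0$. So $g$ has polynomial growth. By the Stein equation, so do its derivatives up to order $2n+1$.

For $1\le m\le2n$, let $\mathcal M_mh=h''-V'h'-mV''h$. Differentiating the Stein equation $m$ times gives
$$\mathcal M_mg^{(m-1)}=f^{(m)}+\sum_{l=2}^m\binom mlV^{(l+1)}g^{(m-l)}. \tag{15}$$

Every $h\in C^2$ of polynomial growth satisfies $m\alpha\|h\|_\infty\le\|\mathcal M_mh\|_\infty$. Indeed, $\Lambda(x)=\cosh\{\sqrt\alpha(x-x_0)\}$ satisfies $\mathcal M_m\Lambda\le0$. For $\eta>0$ the function $h-\eta\Lambda$ attains its maximum. If this maximum is positive, then at the maximiser
$$-m\alpha(h-\eta\Lambda)\ge\mathcal M_m(h-\eta\Lambda)\ge-\|\mathcal M_mh\|_\infty .$$
Let $\eta\downarrow0$, and apply the same argument to $-h$.

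Put $\Gamma_j=\alpha\rho^{j+1}\|g^{(j)}\|_\infty/j!$. By (15) and the hypotheses, $\Gamma_{m-1}\le1+\sum_{j=0}^{m-2}\Gamma_j$. Hence $\Gamma_j\le2^j$ for $j\le2n-1$. Substituting into (6),
$$|I_{\rm SG}(f)-I(f)|\le n!\,\alpha^{1-n}\cdot2^{2n-1}\alpha^{-1}\rho^{-2n}.\qquad∎$$

## F Proof of Theorem 4

The sign of the remainder in Lemma 1 controls moments of all orders, including those beyond the order of exactness.

**Lemma 2.** *Let $n\ge2$, $m\in\mathbb R$, $b_0\geq0$ and $\psi\ge0$. Suppose that $(t_i-m)e_i(T)\ge\psi(|t_i-m|)-b_0$ for all $i$. Let $k\geq1$ be an integer, and suppose $\psi(r)\ge2(2k+1+b_0)$ for all $r>r_k$, where $r_k>0$. Then*
$$\int(t-m)^{2k}\tau_T\,dt\le\int(t-m)^{2k}\,d\mu_T\le2r_k^{2k}.$$

*Proof.* The $(2n-1)$th derivative of $g(t)=(t-m)^{2k+1}$ is non-negative, so $D_T(g)\ge0$. By (2), this is the first inequality. Writing $M_k=\int(t-m)^{2k}d\mu_T$, it also gives
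$$\int\psi(|t-m|)(t-m)^{2k}d\mu_T\le(2k+1+b_0)M_k .$$
The nodes with $|t_i-m|>r_k$ therefore contribute at most $M_k/2$ to $M_k$. The other nodes contribute at most $r_k^{2k}$. ∎

*Part 1.* Write $Q_n=\mu_T$ and $\tau_n=\tau_T$. Apply Lemma 2 with $m=0$ and
$$r_k=\inf\{r\ge1:\psi(r)\ge2(2k+1+b_0)\},$$
which is finite because $\psi$ is unbounded. Every subsequence then has a further subsequence along which $Q_n\to\mu$ and $\tau_n\,dt\to\nu$ weakly, with convergence of the integrals of all continuous functions of polynomial growth.

By Lemma 1, $Q_n$ and $\tau_n$ have equal moments up to order $2n-3$. Hence $\mu$ and $\nu$ have the same moments, and the moment of order $2k$ is at most $2r_k^{2k}$. Moreover,
$$\sum_{k\geq1}\frac1{r_k}=\int_1^\infty\#\{k:r_k\le r\}\frac{dr}{r^2}\ge\int_1^\infty\Big\{\frac{\psi(r)}4-C\Big\}\frac{dr}{r^2}=\infty .$$
Carleman's theorem states that a probability measure whose even moments $s_{2k}$ satisfy $\sum_ks_{2k}^{-1/(2k)}=\infty$ is determined by its moments (Akhiezer, 1965). Thus $\mu=\nu$.

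For $g\in C_c^1$, (2) gives $Q_n(V'g)=\int g'\tau_n$. In the limit, $\int(g'-V'g)\,d\mu=0$. Taking $g=e^V\chi$ shows that $\int\chi'e^Vd\mu=0$ for all $\chi\in C^1_c$. So $e^V\mu$ is a multiple of Lebesgue measure, and $\mu$ has density $p$. All subsequential limits agree, which proves the claim.

*Part 2.* We use a sum rule of the type known for Hermite zeros (Ahmed et al., 1979). Let $n\ge2$, fix $i$, and put $y_l=t_l-t_i$. All sums below omit the index $i$. Pairing terms in the definition of $e_l$, and using $\sum_l1/y_l=-e_i/2$, we get
$$\sum_l\frac{e_l}{y_l}=\sum_l\frac2{y_l^2}-\sum_{l<l'}\frac2{y_ly_{l'}}=3\sum_l\frac1{y_l^2}-\frac{e_i^2}4 .$$
Let $\Delta$ be the smallest gap, and let $t_i$ be one of its endpoints. Since $|e_l|\le h(|t_l|)$,
$$\frac3{\Delta^2}\le\frac{h(0)^2}4+\sum_l\frac{h(|t_l|)}{|y_l|}.$$
The $q$th smallest of the $|y_l|$ is at least $q\Delta/2$, and the $q$th smallest of the $|t_l|$ is at least $(q-1)\Delta/2$. By the rearrangement inequality and comparison with an integral,
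$$3\le\frac{\Delta^2h(0)^2}4+2\Delta\sum_{q\ge1}\frac{h((q-1)\Delta/2)}q\le\frac{\Delta^2h(0)^2}4+3\Delta h(0)+2\Delta\int_{\Delta/2}^\infty\frac{h(r)}r\,dr .$$
The right side tends to zero as $\Delta\to0$. So $\Delta\ge\Delta_0$ for some $\Delta_0>0$ depending only on $h$.

Each $Q_n$ therefore gives zero mass to at least one of $(0,\Delta_0/2)$ and $(\Delta_0/2,\Delta_0)$. Any weak limit does the same, and so cannot have the positive density $p$. ∎

## G Proof of Theorem 5

We use the notation of Appendix C.2. Constants $C$ and $q$ may change from line to line, but do not depend on $n$, the rule or the word $a$.

We need Freud's weighted Jackson inequality (Lubinsky, 2007, Corollary 3.2, after an affine change of variable). For $\eta>0$, $m\in\mathbb R$, $k\ge s$ and $h\in C^s$,
$$\inf_{\deg P\le k}\big\|(h-P)e^{-\eta(\cdot-m)^2}\big\|_\infty\le C_{s,\eta}\,k^{-s/2}\big\|h^{(s)}e^{-\eta(\cdot-m)^2}\big\|_\infty . \tag{16}$$

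**Step 1: conditional expectations.** Let $p_j$ be the marginal density of $x_{1:j}$, and let $E_j$ be conditional expectation under $p$ given $x_{1:j}$. With $r=\|x-\pi_j(x_{1:j})\|$, assumption A1 gives
$$\tfrac12\alpha r^2-Br\le V(x)-V(\pi_j(x_{1:j}))\le\tfrac12\beta r^2+Br .$$
The conditional density is therefore at most $C\exp(-\alpha r^2/2+Br)$. Since $\pi_j$ is Lipschitz, $E_j$ preserves the class of continuous functions of polynomial growth. For $F$ and $\partial_jF$ in this class, dominated convergence gives
$$\partial_jE_jF=E_j(\partial_jF)-E_j(F\,\partial_jV)+E_j(F)\,E_j(\partial_jV). \tag{17}$$

Put $\sigma_j=-\partial_j\log p_j=E_j(\partial_jV)$. By (9), $|\sigma_j-u_j|\le C$. Together with (8), this gives
$$\frac{p_j(z,t+r)}{p_j(z,t)}\le e^{-\alpha r^2/2+C|r|} \tag{18}$$
when $t\ge m_j(z)$ and $r\ge0$, and also when $t\le m_j(z)$ and $r\le0$.

**Step 2: a triangular solution of the Stein equation.** We claim that
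$$f-I(f)=\sum_{j=1}^d\mathcal A_jg_j, \tag{19}$$
where $g_j=g_j(x_{1:j})$ and the functions $\partial_j^kg_j$, $0\le k\le s+1$, are continuous and of polynomial growth.

Let $\mathcal C_j$ be the class of functions whose partial derivatives in $x_j,\dots,x_d$ of orders $0,\dots,s$ are continuous and of polynomial growth. Start with $F_1=f-I(f)$. Given $F_j\in\mathcal C_j$ with $E_{j-1}F_j=0$, put $\phi_j=E_jF_j$ and
$$g_j(z,t)=\frac1{p_j(z,t)}\int_{-\infty}^t(\phi_jp_j)(z,r)\,dr=-\frac1{p_j(z,t)}\int_t^\infty(\phi_jp_j)(z,r)\,dr .$$
This function is continuous, and it has polynomial growth by (18). It satisfies $\partial_jg_j=\sigma_jg_j+\phi_j$. By (17), $\phi_j$ and $\sigma_j$ have $s$ continuous derivatives in $x_j$, all of polynomial growth. Hence $g_j$ has the stated regularity.

Now set $F_{j+1}=F_j-\mathcal A_jg_j$. Then $E_jF_{j+1}=0$. Also $F_{j+1}\in\mathcal C_{j+1}$, because $g_j$ does not depend on the later coordinates. At the last stage $F_{d+1}=E_dF_{d+1}=0$, which proves (19).

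**Step 3: moments of the rule.** Let $|a|=j\geq1$ and $\pi=\pi_j(z_a)$. For each $l>j$, apply (7) at level $l$ to the $l$th coordinate of $x-\pi$. Since $n\ge2$, averaging over the descendants of $a$ and summing over $l$ gives
$$Q_a\big((x-\pi)\cdot\nabla V\big)=d-j .$$
At the nodes of $Q_a$ we have $(x-\pi)\cdot\nabla V\ge\alpha\|x-\pi\|^2-B\|x-\pi\|$. Thus $Q_a(\|x-\pi\|)\le C$, and (9) gives $|Q_a(\partial_jV)-u_j(z_a)|\le C$.

Now let $|a|=j-1$ and $m=m_j(z_a)$. Applying this bound to the words $ai$, and using (4) and (8), we get
$$(t_{ai}-m)\,e_i(T_a)\ge\tfrac12\alpha(t_{ai}-m)^2-C .$$
So Lemma 2 applies with $r_k^2=Ck$. Summing the exponential series, we obtain a fixed $\eta>0$ such that
$$\int e^{\eta(t-m)^2}d\mu_{T_a}+\int e^{\eta(t-m)^2}\tau_{T_a}\,dt\le C. \tag{20}$$
By (10) with $j=0$, it follows that each moment $I_{\rm SG}(\|x\|^q)$ is bounded independently of the rule.

**Step 4: conclusion.** Let $|a|=j-1$ and $h=\partial_jg_j(z_a,\cdot)$. By (7) and (2), for every polynomial $P$ of degree at most $2n-3$,
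$$Q_a(\mathcal A_jg_j)=\int(h-P)\,d\mu_{T_a}-\int(h-P)\,\tau_{T_a}\,dt .$$
Combine (20), (16), Step 2 and the bound $|m_j(z_a)|\le C(1+\|z_a\|)$. This gives
$$|Q_a(\mathcal A_jg_j)|\le Cn^{-s/2}(1+\|z_a\|)^q .$$
Averaging over $a$ and using the moment bound from Step 3 gives $|I_{\rm SG}(\mathcal A_jg_j)|\le Cn^{-s/2}$. Summing over $j$ in (19) completes the proof. ∎
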